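# Sensing Matrix Design via Babel Function Minimization: The Optimal Approximation Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a redundant basis $\Phi$ with $n$ atoms, a standard way to design a sensing matrix $\Psi$ with $m$ rows is to make the normalized columns of $\Psi\Phi$ incoherent. The Babel function of order $p$ gives better recovery guarantees than mutual coherence, but it has been unclear how well it can be minimized. We study this question with the column lengths of $\Psi\Phi$ left free.

When $m\ge\operatorname{rank}\Phi$, the optimal polynomial-time approximation ratio is $\sqrt p$ unless P = NP. A quasiconvex program attains $(1+\varepsilon)\sqrt p$, and attaining $(1-\varepsilon)\sqrt p$ is NP-hard for every $p\ge2$. Without the rank assumption, let $p=\lfloor m^a\rfloor$ and $\max\{2m,p\sqrt m\}\le n\le m^{O(1)}$. Unless NP ⊆ BPP, the optimal ratio is then $(1\pm\varepsilon)\sqrt p$ for $0<a<1/2$ and $m^{1/4\pm\varepsilon}$ for $a\ge1/2$. It is also NP-hard to tell whether some $\Psi$ satisfies Tropp's Babel condition at sparsity $c\sqrt m$, or none satisfies it at a certain constant sparsity.

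**Keywords:** Incoherent dictionaries, Babel function, sensing matrix design, hardness of approximation.

## 1. Introduction

Many guarantees in compressed sensing and sparse representation require the atoms of a dictionary $D=[d_1,\dots,d_n]$ to be nearly orthogonal. For nonzero vectors, write $\rho(x,y)=|\langle x,y\rangle|/(\|x\|\|y\|)$. The mutual coherence and the Babel function (Tropp, 2004) are

$$\mu(D)=\max_{i\ne j}\rho(d_i,d_j),\qquad B_p(D)=\max_{|\Lambda|=p}\ \max_{i\notin\Lambda}\ \sum_{j\in\Lambda}\rho(d_i,d_j),\qquad 1\le p<n.$$

Li and Lin (2018) proposed to design dictionaries by minimizing $B_p$ in place of $\mu$, and remarked that this is the more difficult task. We quantify the difficulty. The following application shows what is at stake.

### 1.1. Compressed Sensing: An Example

A signal $\Phi\alpha$, with $\Phi\in\mathbb R^{d\times n}$ known and $\alpha$ sparse, is observed through $\Psi\in\mathbb R^{m\times d}$. Call $\Psi$ *admissible* if $\Psi\Phi$ has no zero column. Rescaling columns does not affect sparsity, so the decoder may normalize them before running Orthogonal Matching Pursuit (OMP) or Basis Pursuit (BP).

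**Theorem 1** (Tropp, 2004). *Let $D$ have unit columns, and put $B_0=0$. OMP and BP recover every $k$-sparse $\alpha$ from $D\alpha$ if*

$$k<\tfrac12\big(1+1/\mu(D)\big),\tag{1}$$

*or, more generally, if*

$$B_{k-1}(D)+B_k(D)<1.\tag{2}$$

Condition (2) leads to the design problem

$$\mathrm{OPT}=\inf\{B_p(\Psi\Phi):\ \Psi\in\mathbb R^{m\times d}\text{ admissible}\}.\tag{3}$$

An algorithm has *ratio* $\kappa$ if it returns $\Psi$ with $B_p(\Psi\Phi)\le\kappa\,\mathrm{OPT}$. Throughout, the input $\Phi$ is rational and has no zero column, and $r=\operatorname{rank}\Phi$.

### 1.2. Previous Work

Elad (2007) introduced the optimization of $\Psi$ for a given $\Phi$. Later methods include those of Duarte-Carvajalino and Sapiro (2009), Tsiligianni et al. (2014) and Lin et al. (2018). Li and Lin (2018) treated the Babel function by an augmented Lagrangian method. They showed, under boundedness and regularity assumptions, that its accumulation points are KKT points. They did not compare these points with the optimum.

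Their model adds to (3) the constraint that $\Psi\Phi$ has unit columns. For $m\ge r$ that model is a semidefinite program, and our hardness results do not apply to it. The constraint is harmless when $r=n$, but it can be costly otherwise. Take generic $u_1,\dots,u_{m^2}\in\mathbb R^m$ with coherence $O(m^{-1/2})$, and let $\Phi$ have columns $Au_i/\|Au_i\|$, where $A=\operatorname{diag}(1,\zeta,\dots,\zeta)$. Unit columns force $\Psi^T\Psi=I$, whose value tends to $p$ as $\zeta\to0$. In contrast, $\Psi=A^{-1}$ gives $O(p/\sqrt m)$. We therefore study (3) itself.

Tillmann and Pfetsch (2014) proved that the restricted isometry and null space properties are hard to verify. Condition (2) is easy to check, and our concern is finding a matrix that meets it. Hardt et al. (2014) and Chawin and Haviv (2025) proved hardness of low-rank semidefinite completion. There the difficulty comes from the rank constraint, whereas ours persists with any number of rows.

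Our reduction borrows several ideas:

- vectors indexed by partial assignments, and conditioning on them (Lasserre, 2001; Barak et al., 2011);
- amplification by expander walks (Ajtai et al., 1987; Alon et al., 1995);
- the leftover hash argument (Impagliazzo et al., 1989).

The usual starting point for such reductions is label cover. The inverse polylogarithmic soundness of Dinur and Steurer (2014) is too weak for our purpose when $p$ is a power of $n$, and Lemma 8 takes its place.

### 1.3. Contributions

1. We give a polynomial-time algorithm for (3) with ratio $(1+\varepsilon)\sqrt p$ when $m\ge r$. A randomized version covers $m<r$ when $n\ge\max\{2m,p\sqrt m\}$.
2. We prove that ratio $(1-\varepsilon)\sqrt p$ is NP-hard for every fixed $p\ge2$, even when $m\ge r$. We also prove matching hardness for $p=\lfloor m^a\rfloor$: sharp in the constant for $a<1/2$, and sharp in the exponent for $a\ge1/2$.
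3. For $n\ge2m$, we separate the two conditions of Theorem 1. The best value of the bound in (1) can be approximated within $O(\sqrt{\ln n})$. The best sparsity certified by (2) is NP-hard to approximate within $c\sqrt m$, although it never exceeds $O(\sqrt m)$.

All results concern worst-case $\Phi$. Complete proofs follow the references.

## 2. Minimizing the Babel Function

The $q$-Babel function $B_p^{(q)}$ (Gribonval et al., 2008) is obtained by replacing the sum in $B_p$ with $(\sum_{j\in\Lambda}\rho(d_i,d_j)^q)^{1/q}$. Since $\rho\le1$,

$$B_p/\sqrt p\ \le\ B_p^{(2)}\ \le\ \min\{B_p,\sqrt{B_p}\}.\tag{4}$$

Following Li and Lin, let $\|x\|_{max_p}$ be the sum of the $p$ largest absolute entries of $x$. Put $W=\Psi^T\Psi$ and $G=\Phi^TW\Phi$. Then $B_p^{(2)}(\Psi\Phi)\le b$ says that

$$\big\|(G_{ij}^2/G_{jj})_{j\ne i}\big\|_{max_p}\le b^2G_{ii},\qquad i=1,\dots,n.\tag{5}$$

The function $x^2/y$ is convex for $y>0$, and the norm is monotone on nonnegative vectors. Thus (5) is a convex constraint on $W$, even though the column lengths are unknown.

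**Algorithm 1** Minimization through the 2-Babel function

1. Keep $r$ independent rows of $\Phi$. If $r=n$, set $\Psi_0=\Phi^{-1}$ and go to step 4.
2. Bisect on $b$ to find $W\succeq0$ satisfying (5) and $1\le G_{ii}\le R$, with $b$ nearly minimal. The number $R$ is given in Section A and has polynomially many bits.
3. Let $\Psi_0$ be a rational approximation of $W^{1/2}$.
4. If $m\ge r$, output $\Psi_0$, padded with zeros. Otherwise multiply it on the left by an $m\times r$ Gaussian matrix and output the product, with zero columns for the discarded rows of $\Phi$.

**Theorem 2.** *Let $0<\varepsilon<1$. Algorithm 1 runs in time polynomial in the input size and $\log(1/\varepsilon)$.*

1. *If $m\ge r$, it is deterministic, minimizes $B_p^{(2)}$ within a factor $1+\varepsilon$, and has ratio $(1+\varepsilon)\sqrt p$ for (3).*
2. *If $n\ge\max\{2m,p\sqrt m\}$, then with probability at least $2/3$ it has ratio*
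$$(1+\varepsilon)\min\{\sqrt p,\,2m^{1/4}\}+O(\sqrt{\ln n}).$$

The last term comes from the Gaussian step. Jain (2026) gives a sharper dimension reduction, which we do not need.

### 2.1. Optimality of the Ratio

The factor $\sqrt p$ comes from the Cauchy–Schwarz inequality in (4). Our main theorem shows that it cannot be improved unless P = NP.

**Theorem 3.** *For every $\varepsilon\in(0,1/4]$ there are $c_\varepsilon>0$ and a deterministic algorithm with the following property. Given a 3CNF formula $\varphi$ and $p\ge2$, it runs in time polynomial in $|\varphi|$ and $p$. It outputs a number $\beta\in[c_\varepsilon p^{-\varepsilon},\varepsilon]$, an integer $L\ge\max\{|\varphi|,(4p^2/(\varepsilon\beta))^2\}$, and a rational matrix $\Phi$ with $n\ge L^2$ columns, such that:*

1. *If $\varphi$ is satisfiable, some admissible $\Psi$ with $(p+2)L$ rows has*
$$B_k(\Psi\Phi)\le\beta+4pk/\sqrt L\quad\text{for all }k<n.$$
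*In particular, $B_p(\Psi\Phi)\le(1+\varepsilon)\beta$.*
2. *If $\varphi$ is unsatisfiable, every admissible $\Psi$, with any number of rows, has*
$$B_p(\Psi\Phi)>(1-\varepsilon)\sqrt p\,\beta.$$

**Corollary 4.** *For every $\varepsilon>0$, the following ratios for (3) are NP-hard to attain.*

1. *On instances with $m\ge r$: the ratio $(1-\varepsilon)\sqrt p$, for each fixed $p\ge2$.*
2. *On instances with $p=\lfloor m^a\rfloor$, for a fixed rational $a>0$: the ratio $(1-\varepsilon)\sqrt p$ if $a<1/2$, and $m^{1/4-\varepsilon}$ if $a\ge1/2$. These instances satisfy $\max\{2m,p\sqrt m\}\le n\le m^{C(a,\varepsilon)}$.*

*More generally, for fixed $p\ge2$, $1\le q<2$ and $m\ge r$, the function $B_p^{(q)}$ can be minimized with ratio $(1+\varepsilon)p^{1/q-1/2}$, and ratio $(1-\varepsilon)p^{1/q-1/2}$ is NP-hard.*

**Corollary 5.** *There are absolute constants $c>0$ and $k_0$ for which it is NP-hard to distinguish the following cases, given $\Phi$ and $m\le n/2$:*

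- *Some $\Psi$ with $m$ rows makes $\Psi\Phi$ satisfy (2) for all $k\le c\sqrt m$.*
- *No admissible $\Psi$, with any number of rows, makes $\Psi\Phi$ satisfy (2) for $k=k_0$.*

The source of the factor $\sqrt p$ is simple. Split a unit vector into $p$ orthogonal parts. If one part is the whole vector, their lengths sum to $1$. If the parts have equal lengths, the sum is $\sqrt p$. We arrange that a satisfying assignment gives splittings of the first kind, while unsatisfiability forces one of the second kind. Sections 3, 4 and 5 carry this out.

## 3. Lifting Pairs and Stars to a Dictionary

A *system* is a finite list of *pairs* $(x,y)$ and *stars* $(x_0;x_1,\dots,x_p)$ of nonzero rational vectors in a common space. Each is a small dictionary, and one linear map must serve them all. We merge them into a single $\Phi$.

Let $L$ be a power of $4$ that is at least $p$ and at least the number of pairs and stars. Let $\operatorname{Tr}:\mathbb F_L\to\mathbb F_2$ be the trace. Define unit vectors in $\mathbb R^L$ by

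$$u_{g,a,b}(z)=L^{-1/2}(-1)^{\operatorname{Tr}(gz^5+az^3+bz)},\qquad g,a,b,z\in\mathbb F_L.$$

Let $\mathcal C_g=\{u_{g,a,b}\}_{a,b}$, and let $U_g$ be the orthogonal matrix with columns $u_{g,0,b}$. Let $p'$ be the largest power of $4$ not exceeding $p$. Put $U_g'=U_g(I\otimes H)$, where $H$ is an orthogonal Hadamard matrix of order $p'$.

Assign a different $g$ to each pair and star. The columns of $\Phi$ are:

- for a pair, $x\otimes u$ and $y\otimes u'$, over all columns $u$ of $U_g$ and $u'$ of $U_g'$;
- for a star, $x_j\otimes u$, over $0\le j\le p$ and $u\in\mathcal C_g$.

Call a linear map *proper* if it sends no vector of the system to zero.

**Lemma 6.** *Let $0<\beta\le1$ and $L\ge2p/\beta$.*

1. *Suppose a proper map $\psi$ makes each pair orthogonal. Suppose it also makes the vectors of each star mutually orthogonal, except for one couple with $\rho\le\beta$. Then $B_k((\psi\otimes I_L)\Phi)\le\beta+4pk/\sqrt L$ for all $k<n$.*
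2. *Suppose $\Psi$ is admissible and $B:=B_p(\Psi\Phi)\le\sqrt p\,\beta$. Then some proper map $\psi$ into a Euclidean space satisfies, for all pairs and stars,*
$$\rho(\psi x,\psi y)\le2\beta,\qquad \sum_{j=1}^p\rho(\psi x_0,\psi x_j)\le(1+2\beta)B.\tag{6}$$

The Hadamard rotation makes a violated pair visible in many correlations at once. The classes $\mathcal C_g$ keep the length of $\Psi(x_j\otimes u)$ nearly constant in $u$.

## 4. Encoding a Formula by Pairs and Stars

We use three published facts.

- **Gap satisfiability** (Feige, 1998). For some $\delta_0>0$, any 3CNF formula can be transformed in polynomial time into one with three distinct variables per clause and five clauses per variable. Satisfiable formulas remain satisfiable. Otherwise, every assignment violates at least a $\delta_0$ fraction of the new clauses.
- **Expanders** (Alon, 2021). For each $\lambda>0$ there is a degree $\Delta$ such that, for all large $N$, one can construct in polynomial time a $\Delta$-regular graph on $N$ vertices whose nontrivial normalized eigenvalues have modulus at most $\lambda$.
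- **Hashing** (Carter and Wegman, 1979). Let $Q$ be prime and $h(x)=((ax+b)\bmod Q)\bmod p$, with $a\ne0$ and $b$ uniform modulo $Q$. Two distinct elements of $\{0,\dots,Q-1\}$ collide with probability at most $1/p$.

Assume that $\varphi$ has been transformed as above and has variables $z_1,\dots,z_N$. Taking disjoint copies makes $N$ large. Put $\delta=\delta_0/7$, and place an expander with $\lambda=\delta/4$ on the variables.

**Parameters.** Let $K$ and $c_0$ be the absolute constants of Lemma 8, and let $t_0$ be large in terms of $\varepsilon$. Set

$$\ell=\Big\lceil\frac{2K/\varepsilon+2}{c_0}\Big\rceil,\qquad t=t_0+\Big\lceil\frac\varepsilon K\log_2p\Big\rceil,\qquad s=(\ell+1)t+3,$$

$$\beta=2^{-Kt},\qquad \tau=\beta2^{-s}/p,\qquad \omega=6\tau^2/\beta.$$

**Events.** A *walk* is the vertex set of a $t$-vertex walk in the expander. Let $\mathcal S$ consist of all subsets of unions of $\ell+1$ walks and three further variables. Each such set has at most $s$ elements.

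Fix a prime $Q\in[2^s,2^{s+1}]$, and read assignments of $S\in\mathcal S$ as binary integers. Each hash function divides them into $p$ classes. The indicator functions $F_1,\dots,F_p$ of these classes are called *buckets*, and they sum to the constant function $\mathbf 1$.

For a partial assignment $\alpha$, let $1_\alpha$ be its indicator. An *event on $S$* is either zero or a product $F1_\alpha$, where $F$ is $\mathbf 1$ or a bucket on $S$, and $\alpha$ assigns a subset of $S$.

Two events on $S$ are *exclusive* if their product vanishes on all assignments of $S$ that satisfy the clauses contained in $S$. In particular, an event that forces such a clause to fail is exclusive with itself.

**The system.** The underlying space has a basis consisting of the monomials $\prod_{i\in S}z_i$ for $S\in\mathcal S$, symbols $g_1,\dots,g_p$, and a symbol $F^*$ for each bucket $F$. Events belong to this space through their multilinear expansions. The pairs are

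$$(\mathbf 1+g_j,\ \mathbf 1-g_j)\quad\text{for }1\le j\le p,\tag{7}$$

$$(F+\tau g_1,\ F'+\tau g_2)\quad\text{for exclusive events }F,F',\tag{8}$$

$$(F+F^*+\tau g_1,\ F-F^*+\tau g_2)\quad\text{for buckets }F.\tag{9}$$

Each set $S$ and hash function give two stars, one for each sign:

$$(\mathbf 1;\,x_1^\pm,\dots,x_p^\pm),\qquad x_j^\pm=F_j^*\pm\beta F_j+\tau g_j.\tag{10}$$

We have $|\mathcal S|\le(N\Delta^t)^{\ell+1}N^32^s$. Since $\ell=O_\varepsilon(1)$ and $s=O_\varepsilon(\log p)$, the system can be written down in time $(Np)^{O_\varepsilon(1)}$.

For a linear map $\psi$, call $w(F)=\|\psi F\|^2$ the *mass* of $F$. The next lemma shows that masses behave almost like probabilities.

**Lemma 7.**

1. *If $\varphi$ is satisfiable, some map into $\mathbb R^{p+2}$ meets the hypotheses of Lemma 6(1).*
2. *Suppose $\psi$ is proper, $w(\mathbf 1)=1$, and the image of every pair has $\rho\le2\beta$. Then*

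$$|\langle\psi F,\psi F'\rangle|\le2\beta\big(w(F)+w(F')\big)+\omega\quad\text{for exclusive }F,F',\tag{11}$$

$$|w(F)-w(F^*)|\le4\beta\big(w(F)+w(F^*)\big)+\omega\quad\text{for buckets }F.\tag{12}$$

*Moreover, for every event $F$ on $S\in\mathcal S$ and every $T\subseteq S$,*

$$\Big|w(F)-\sum_{\alpha\in\{0,1\}^T}w(F1_\alpha)\Big|\le5|T|\beta\,w(F)+2^{|T|+2}\omega.\tag{13}$$

## 5. Spreading the Mass by Expander Walks

In this section $\varphi$ is unsatisfiable and $\psi$ is as in Lemma 7(2).

After conditioning on a partial assignment, a constant fraction of the variables must remain undecided, since otherwise rounding would nearly satisfy $\varphi$. Splitting along a random variable therefore reduces the sum of squared masses by a constant factor. Independent choices would require $N^{\Theta(\log p)}$ sets. The Euclidean structure lets us use expander walks instead, which keeps the size polynomial.

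**Lemma 8.** *There are an absolute integer $K\ge10$ and an absolute constant $c_0>0$ such that the following holds for $\beta=2^{-Kt}$ and all large $t$. If $\gamma$ assigns a union of at most $\ell-1$ walks, and $T$ is a random walk with uniform starting vertex, then*

$$\mathbb E_T\sum_{\alpha\in\{0,1\}^T}w(1_\gamma1_\alpha)^2\le2^{-c_0t}\,w(1_\gamma)^2+4\omega^2/\beta^2.$$

Applying this $\ell$ times and then hashing gives an almost equal splitting. From now on, $o(1)$ refers to $t_0\to\infty$ with $\varepsilon$ fixed, uniformly in $p$, $\varphi$ and $\psi$.

**Lemma 9.** *For some $S\in\mathcal S$ and some hash function, all $p$ buckets satisfy $w(F_j)\le(1+o(1))/p$.*

## Supplementary Material

We use the following observation twice. The $p$ largest correlations of an atom sum to at most $B_p$, and each remaining one is at most $B_p/p$. Hence, for any set $J$ not containing $i$,

$$\sum_{j\in J}\rho(d_i,d_j)^2\le B_p+|J|(B_p/p)^2.\tag{14}$$

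### A. Proof of Theorem 2

Let $b^*$ be the infimum of $B_p^{(2)}(\Psi\Phi)$ over admissible $\Psi$ with any number of rows. We first show that

$$B_p^{(2)}(\Psi_0\Phi)\le(1+\varepsilon)b^*.\tag{15}$$

This is clear if $r=n$. If $r<n$, every normalized Gram matrix is singular, so Gershgorin's theorem gives $b^*\ge1/n$.

By Cramer's rule, we can compute $A\ge1$, with polynomially many bits, that bounds the coefficients of any column of $\Phi$ in any basis of columns. Put

$$\zeta=\varepsilon/(8n^2),\qquad \Gamma=rA/\zeta,\qquad R=3\Gamma^{2r}.$$

*Bounding the column lengths.* Take $\Psi$ with $B_p^{(2)}(\Psi\Phi)\le b^*+\sqrt p\,\zeta$. Order the columns of $\Phi$ by increasing length of their images, and choose a basis greedily in this order. Let $y_1,\dots,y_r$ be the images of the basis columns.

Define $\Psi'$ by replacing $y_i$ with $\lambda_iy_i$, where $\lambda_1=1$ and

$$\frac{\lambda_{i+1}\|y_{i+1}\|}{\lambda_i\|y_i\|}=\min\Big\{\frac{\|y_{i+1}\|}{\|y_i\|},\,\Gamma\Big\}.$$

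The $\lambda_i$ are nonincreasing. For $i<k$, either $\lambda_i=\lambda_k$ or $\lambda_i\|y_i\|\le\lambda_k\|y_k\|/\Gamma$.

By the greedy choice, each column $\phi$ lies in the span of the first $k$ basis columns for some $k$ with $\|\Psi\phi\|\ge\|y_k\|$. Therefore

$$\|\Psi'\phi/\lambda_k-\Psi\phi\|\le rA\|y_k\|/\Gamma\le\zeta\|\Psi\phi\|.$$

Thus every correlation changes by at most $4\zeta$. The new column lengths lie between $\|y_1\|/2$ and $rA\Gamma^{r-1}\|y_1\|$. After rescaling $\Psi'$, they lie in $[1,\Gamma^r]$.

*Solving the program.* Let $b\ge b^*+6\sqrt p\,\zeta$. The feasible set of step 2 contains $2\Psi'^T\Psi'+E$ for every $E\succeq0$ with $\|E\|\le\zeta/\|\Phi\|_F^2$, because this perturbation increases each correlation by at most $\zeta$.

The set therefore contains a ball of radius $2^{-\mathrm{poly}}$. It lies in a ball of radius $2^{\mathrm{poly}}$, since $\operatorname{tr}(W\Phi\Phi^T)\le nR$. It is convex and has a polynomial-time separation oracle. The ellipsoid method (Grötschel et al., 1988) thus finds a point in it in polynomial time.

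Bisection reaches a feasible $b\le b^*+7\sqrt p\,\zeta$. Computing the square root to polynomially many bits costs at most another $\sqrt p\,\zeta$. Since $8\sqrt p\,\zeta\le\varepsilon b^*$, we obtain (15). By (4),

$$B_p(\Psi_0\Phi)\le(1+\varepsilon)\sqrt p\,\min\{\mathrm{OPT},\sqrt{\mathrm{OPT}}\}.\tag{16}$$

This proves part 1.

*Reducing the number of rows.* We need a variant of the Welch-type bound of Schnass and Vandergheynst (2008). A normalized Gram matrix of rank at most $m$ has squared Frobenius norm at least $n^2/m$. Since $n\ge2m$, (14) gives

$$n/(2m)\le B_p+n(B_p/p)^2.$$

Write $B_p=xp/\sqrt m$. As $p\le n/\sqrt m$, we get $1/2\le x+x^2$. Hence

$$\mathrm{OPT}\ge p/(3\sqrt m).\tag{17}$$

In particular, $\sqrt{p\,\mathrm{OPT}}\le2m^{1/4}\,\mathrm{OPT}$.

By the Johnson–Lindenstrauss lemma (1984), a Gaussian matrix with $m$ rows changes all correlations among $n$ vectors by $O(\sqrt{\ln n/m})$, with probability at least $2/3$. Polynomially many bits per entry suffice. This adds $O(p\sqrt{\ln n/m})$ to (16), which is $O(\sqrt{\ln n})\,\mathrm{OPT}$ by (17). ■

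### B. Proof of Lemma 6

*Part 1.* For a polynomial $f$ of odd degree $e$ over $\mathbb F_L$, Weil's bound states that $|\sum_z(-1)^{\operatorname{Tr}f(z)}|\le(e-1)\sqrt L$ (Lidl and Niederreiter, 1997, Theorem 5.38). Vectors $u_{g,a,b}$ with distinct indices thus have inner product at most $4/\sqrt L$ in modulus.

A column of $U_g'$ combines such vectors with coefficients of total modulus $\sqrt{p'}$. Correlations multiply under tensor products. Consequently, atoms from different pairs or stars have correlation at most $4p/\sqrt L$. The same holds for atoms of one star with different $u$.

The atoms of one pair are mutually orthogonal. Among atoms of one star with the same $u$, each has at most one nonzero correlation, of size at most $\beta$. Part 1 follows.

*Part 2.* Let $\Psi_x$ be the matrix of $u\mapsto\Psi(x\otimes u)$. Define $\psi x=\Psi_x/\sqrt L$, with the Frobenius inner product. This map is proper because $\Psi$ is admissible.

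For a pair, expand in the bases $U_g$ and $U_g'$:

$$\langle\Psi_x,\Psi_y\rangle=\sum_{u,u'}\langle u,u'\rangle\langle\Psi_xu,\Psi_yu'\rangle.$$

The matrix $(\langle u,u'\rangle)$ has $p'$ nonzero entries in each row and column, all of modulus $1/\sqrt{p'}$. Restricted to these positions, the matrix $(\rho(\Psi_xu,\Psi_yu'))$ has row and column sums at most $B$. Its operator norm is therefore at most $B$. It follows that

$$|\langle\Psi_x,\Psi_y\rangle|\le\frac B{\sqrt{p'}}\|\Psi_x\|_F\|\Psi_y\|_F,$$

and $B/\sqrt{p'}\le2\beta$.

For a star, let $u$ be uniform in $\mathcal C_g$. A product of two distinct coordinates of $u$ has mean zero, by averaging over $b$. So does a product of four distinct coordinates. Indeed, averaging over $b$ handles $\sum z_i\ne0$. If $\sum z_i=0$, then $\sum z_i^3=(z_1+z_2)(z_1+z_3)(z_2+z_3)\ne0$, and we average over $a$. Thus, for symmetric $M$,

$$\mathbb E\,uu^T=I/L,\qquad \operatorname{Var}(u^TMu)\le2\|M\|_F^2/L^2.$$

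Put

$$Y_j=\Psi_{x_j}/\|\psi x_j\|,\qquad \nu_j(u)=\|Y_ju\|,\qquad \sigma_j=\|Y_j^TY_j\|_F^2/L^2\le1.$$

Then $\mathbb E\nu_j^2=1$, $\operatorname{Var}(\nu_j^2)\le2\sigma_j$, and $\mathbb E\nu_j^4\le3$.

Let $u'$ be an independent copy of $u$. For each fixed $u$, (14) gives

$$\mathbb E_{u'}\,\rho(Y_ju,Y_ju')^2\le\frac{1+B}{L^2}+\frac{B^2}{p^2}\le\frac{2\beta^2}p.$$

Using $2\nu_j(u)^2\nu_j(u')^2\le\nu_j(u)^4+\nu_j(u')^4$, we obtain

$$\sigma_j=\mathbb E\langle Y_ju,Y_ju'\rangle^2\le6\beta^2/p.$$

Therefore

$$\mathbb E\max_{1\le j\le p}\nu_j^2\le1+\Big(\sum_{j=1}^p\operatorname{Var}(\nu_j^2)\Big)^{1/2}\le1+\sqrt{12}\,\beta\le(1+2\beta)^2.$$

Finally, by the Cauchy–Schwarz inequality,

$$\sum_{j=1}^p\rho(\psi x_0,\psi x_j)=\sum_{j=1}^p|\mathbb E\langle Y_0u,Y_ju\rangle|\le B\,\mathbb E\Big[\nu_0\max_{j\ge1}\nu_j\Big]\le(1+2\beta)B.\qquad■$$

### C. Proof of Lemma 7

*Part 1.* Let $z$ satisfy $\varphi$, and let $e_0,e_*,e_1,\dots,e_p$ be orthonormal. Send each polynomial $f$ to $f(z)e_0$, each $F^*$ to $F(z)e_*$, and $g_j$ to $e_j$.

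Each pair in (7)–(9) becomes two nonzero orthogonal vectors. In a star, exactly one bucket has $F_j(z)=1$. Its leaf becomes $e_*\pm\beta e_0+\tau e_j$, the other leaves become $\tau e_i$, and the center becomes $e_0$. This is the required configuration.

*Part 2.* For large $t_0$ we have $s\beta\le1/20$. Pair (7) gives $|1-w(g_j)|\le2\beta(1+w(g_j))$, so $\|\psi g_j\|\le2$.

Consider a pair $(x+\tau g_1,y+\tau g_2)$, and put $a=\|\psi x\|$ and $b=\|\psi y\|$. Then

$$\begin{aligned}|\langle\psi x,\psi y\rangle|&\le2\beta(a+2\tau)(b+2\tau)+2\tau(a+b)+4\tau^2\\&\le2\beta ab+3\tau(a+b)+6\tau^2\\&\le2\beta(a^2+b^2)+\omega.\end{aligned}$$

The last step uses $3\tau a\le\beta a^2+9\tau^2/(4\beta)$. Applied to (8) and (9), this gives (11) and (12).

For (13), split $F$ along the variables of $T$ one at a time. Let $w_i$ be the total mass after $i$ splits. The two halves of an event are exclusive, so (11) gives

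$$|w_i-w_{i+1}|\le4\beta w_{i+1}+2^{i+1}\omega.$$

Iterating, with $j=|T|$,

$$(1+4\beta)^{-j}w_0-2^{j+1}\omega\ \le\ w_j\ \le\ (1-4\beta)^{-j}(w_0+2^{j+1}\omega).$$

Since $j\beta\le1/20$, this implies (13). ■

### D. Proof of Lemma 8

If $w(1_\gamma)\le\omega/\beta$, then (13) gives $\sum_\alpha w(1_\gamma1_\alpha)\le2\omega/\beta$, and the claim follows. Otherwise, rescale $\psi$ so that $w(1_\gamma)=1$. Inequalities (11) and (13) now hold with $\beta$ in place of $\omega$.

Call a set *local* if it lies in a union of two walks and three variables. Its union with the domain of $\gamma$ belongs to $\mathcal S$. For a local set $S$ and $\alpha\in\{0,1\}^S$, define

$$v_\alpha=\psi(1_\gamma1_\alpha),\qquad \operatorname{col}(S)=\sum_\alpha\|v_\alpha\|^4,\qquad V_S=\sum_\alpha v_\alpha\otimes v_\alpha.$$

We must bound $\mathbb E_T\operatorname{col}(T)$. Put $\xi=2^{Ct}\beta$, where $C$ is a sufficiently large absolute integer. Neither $C$ nor the implied constants below depend on $K\ge10$ or on $\ell$.

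*Step 1: inner products.* By (13), $\sum_{\alpha\in\{0,1\}^S}\|v_\alpha\|^2\le2$ for each local $S$. By (11), vectors of distinct assignments of $S$ have inner product $O(\beta)$. Also by (11), $\|v_\alpha\|^2=O(\beta)$ if $\alpha$ violates a clause.

Let $S\cup S'$ be local, and let $\alpha,\alpha'$ assign $S,S'$. By linearity, each of $v_\alpha,v_{\alpha'}$ is the sum of its extensions to $S\cup S'$. Up to an error $2^{O(t)}\beta$, their inner product is thus $\|v_{\alpha\cup\alpha'}\|^2$ if they are compatible, and zero otherwise. Squaring and summing gives

$$|\langle V_S,V_{S'}\rangle-\operatorname{col}(S\cup S')|\le\xi.\tag{18}$$

*Step 2: one random variable.* We claim that if $S$ lies in a union of two walks, then

$$\mathbb E_i\operatorname{col}(S\cup\{i\})\le(1-\delta)\operatorname{col}(S)+\xi,\tag{19}$$

where $i$ is a uniform variable.

Fix $\alpha\in\{0,1\}^S$ and put $y=\|v_\alpha\|^2$. Let $y_i^0,y_i^1$ be the masses of the two halves of $1_\gamma1_\alpha$ when it is split along $z_i$. By (13), $y_i^0+y_i^1=y+O(\beta)$. Give every variable its heavier value. This assignment violates at least $\delta_0\cdot5N/3$ clauses.

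Split $1_\gamma1_\alpha$ along the three variables of a violated clause. The eight masses sum to $y+O(\beta)$. The part with all three heavier values has mass $O(\beta)$. Every other part lies in the lighter half for one of the three variables. Applying (13) to those halves, we find a variable of the clause with

$$\min\{y_i^0,y_i^1\}\ge y/3-O(\beta).$$

Each variable occurs in five clauses, so at least $\delta_0N/3$ variables have this property. For them, $(y_i^0)^2+(y_i^1)^2\le\frac59y^2+O(\beta)$. For the others, this sum is at most $y^2+O(\beta)$. Since $4\delta_0/27\ge\delta$, averaging over $i$ and summing over $\alpha$ proves (19).

*Step 3: the walk.* Let $f_j(i)$ be the mean of $V_S$, where $S$ is the vertex set of a random $j$-vertex walk starting at $i$. Put $f_0(i)=V_\emptyset$, and

$$a_j=\big(\mathbb E_i\|f_j(i)\|^2\big)^{1/2},\qquad a_0=1.$$

Fix $0\le j<t$. Let $\pi_i$ be the law of the vertex set of a $j$-vertex walk started at a random neighbor of $i$. Let $\pi$ be the corresponding law for a uniform start. For a signed measure $\theta$ on these sets, write

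$$V(\theta)=\sum_S\theta(S)V_S,\qquad V^i(\theta)=\sum_S\theta(S)V_{S\cup\{i\}}.$$

Then

$$f_{j+1}(i)=V^i(\pi)+V^i(\pi_i-\pi).\tag{20}$$

For the first term, (18) and (19) give

$$\mathbb E_i\|V^i(\pi)\|^2\le(1-\delta)\|V(\pi)\|^2+3\xi\le(1-\delta)a_j^2+3\xi,$$

because $V(\pi)=\mathbb E_if_j(i)$.

For the second term, put $\theta=\pi_i-\pi$, so that $\sum_S|\theta(S)|\le2$. By (18), both $\langle V^i(\theta),V(\theta)\rangle$ and $\|V^i(\theta)\|^2$ are within $4\xi$ of

$$\sum_{S,S'}\theta(S)\theta(S')\operatorname{col}(S\cup S'\cup\{i\}).$$

Expanding $\|V(\theta)-V^i(\theta)\|^2\ge0$ therefore yields

$$\|V^i(\theta)\|^2\le\|V(\theta)\|^2+16\xi.$$

Now $V(\pi_i-\pi)$ is the average of $f_j$ over the neighbors of $i$, minus its global average. The eigenvalue bound, applied to each coordinate, gives

$$\mathbb E_i\|V(\pi_i-\pi)\|^2\le(\delta/4)^2a_j^2.$$

The triangle inequality in (20) now shows that

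$$a_{j+1}\le\big(\sqrt{1-\delta}+\delta/4\big)a_j+6\sqrt\xi\le(1-\delta/4)a_j+6\sqrt\xi.$$

Using (18) once more,

$$\mathbb E_T\operatorname{col}(T)\le\langle\mathbb E_if_t(i),V_\emptyset\rangle+\xi\le(1-\delta/4)^t+6t\sqrt\xi+\xi.$$

Choose $K=C+10$, so that $\xi=2^{-10t}$. For large $t$, the right side is at most $2^{-c_0t}$ with an absolute $c_0>0$. ■

### E. Proof of Lemma 9

Let $Z_j$ be the expectation of $\sum_\alpha w(1_\alpha)^2$, where $\alpha$ ranges over the assignments of a union of $j$ independent walks. Then $Z_0=1$. Summing Lemma 8 over $\gamma$ gives

$$Z_{j+1}\le2^{-c_0t}Z_j+2^{s+2}\omega^2/\beta^2\qquad(j<\ell).$$

Our parameters satisfy $p\le2^{Kt/\varepsilon}$, so $2^{-c_0\ell t}\le4^{-t}/p^2$. They also satisfy $\omega/\beta=6\cdot4^{-s}/p^2$. Hence $Z_\ell\le2\cdot4^{-t}/p^2$. Fix a union $S$ of $\ell$ walks whose sum is at most this bound.

By (13), $M:=\sum_{\alpha\in\{0,1\}^S}w(1_\alpha)=1+o(1)$. For a hash function, let $M_j$ be the sum of $w(1_\alpha)$ over its $j$-th class. The collision bound gives

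$$\mathbb E_h\sum_j(M_j-M/p)^2=\mathbb E_h\sum_jM_j^2-M^2/p\le\sum_\alpha w(1_\alpha)^2\le2\cdot4^{-t}/p^2.$$

Some hash function therefore has $M_j\le(1+o(1))/p$ for all $j$. Since $s\beta=o(1)$ and $2^{s+2}\omega=o(1)/p$, inequality (13) gives the same bound for $w(F_j)$. ■

### F. Proof of Theorem 3

Build the system of Section 4. For large $t_0$,

$$2^{-K(t_0+1)}p^{-\varepsilon}\le\beta\le\varepsilon.$$

Let $L$ be the least power of $4$ that is at least $|\varphi|$, $(4p^2/(\varepsilon\beta))^2$, and the number of pairs and stars. Lift the system as in Section 3. The construction is rational and takes polynomial time. A single star already contributes more than $L^2$ columns.

Part 1 follows from Lemmas 7(1) and 6(1).

For part 2, suppose that $\varphi$ is unsatisfiable and $B=B_p(\Psi\Phi)\le(1-\varepsilon)\sqrt p\,\beta$. Take $\psi$ from Lemma 6(2), scaled so that $w(\mathbf 1)=1$, and take the buckets of Lemma 9.

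By (12), $w(F_j^*)\le(1+o(1))/p$. Thus the leaves of both stars in (10) satisfy

$$\|\psi x_j^\pm\|\le\sqrt{w(F_j^*)}+\beta\sqrt{w(F_j)}+2\tau\le(1+o(1))/\sqrt p.$$

On the other hand, $\sum_j(x_j^+-x_j^-)=2\beta\mathbf 1$. So for at least one of the two signs,

$$\sum_j|\langle\psi\mathbf 1,\psi x_j^\pm\rangle|\ge\beta.$$

For that sign, (6) gives

$$(1+2\beta)B\ge\sum_j\rho(\psi\mathbf 1,\psi x_j^\pm)\ge(1-o(1))\sqrt p\,\beta.$$

This contradicts the assumption on $B$ once $t_0$ is large in terms of $\varepsilon$. ■

### G. Proof of Corollary 4

We apply Theorem 3 with a parameter $\eta$ that is small in terms of $\varepsilon$ and, in part 2, of $a$.

*Part 1.* Set $m=r$. Every attainable Gram matrix has rank at most $r$, so it is attainable with $r$ rows. The gap between the two cases is $\frac{1-\eta}{1+\eta}\sqrt p$.

For the $q$-Babel function, hardness follows from $p^{1/q-1}B_p\le B_p^{(q)}\le B_p$. The algorithmic claim follows from Theorem 2(1) and $B_p^{(2)}\le B_p^{(q)}\le p^{1/q-1/2}B_p^{(2)}$.

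*Part 2, $a<1/2$.* Take $m=|\varphi|$, which we may assume large, and choose $\eta$ with $a(1+\eta)<1/2$. The instance has $m^2\le n\le m^{O(1)}$.

In the satisfiable case, compose the sensing matrix with a Johnson–Lindenstrauss map to $\mathbb R^m$. This adds $O(p\sqrt{\ln n/m})$ to $B_p$. Since $\beta\ge c_\eta p^{-\eta}$, the addition is at most $\eta\beta$ for large $m$. The unsatisfiable case holds for any number of rows. The gap is therefore at least $\frac{1-\eta}{1+2\eta}\sqrt p$. Only the existence of the map is used, so the reduction remains deterministic.

*Part 2, $a\ge1/2$.* Take the preceding instance for the order $p_1=\lfloor m^{1/2-\eta}\rfloor$, and repeat every column $h=\lceil p/p_1\rceil$ times. The required bounds on $n$ hold.

In the satisfiable case, the original instance has a solution with $B_{p_1}\le1$. The repeated one then has $B_p\le(h-1)+h\le2h$.

In the unsatisfiable case, select $\lfloor p/p_1\rfloor\ge h/2$ copies of each of the $p_1$ atoms attaining $B_{p_1}$. This gives $B_p=\Omega(h\,p_1^{1/2-\eta})$ for every admissible $\Psi$. The gap is $\Omega(m^{(1/2-\eta)^2})$, which exceeds $m^{1/4-\varepsilon}$ for small $\eta$ and large $m$. ■

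### H. Proof of Corollary 5

Apply Theorem 3 with $\varepsilon=1/4$ and a constant $p=k_0\ge2$ such that $\frac34c_{1/4}k_0^{1/4}\ge1$. Set $m=(k_0+2)L$, so that $n\ge L^2\ge2m$.

If $\varphi$ is unsatisfiable, every admissible $\Psi$ has $B_{k_0}(\Psi\Phi)>1$, and (2) fails at $k_0$.

If $\varphi$ is satisfiable, some $\Psi$ has

$$B_k(\Psi\Phi)\le\tfrac14+4k_0k/\sqrt L<\tfrac12\qquad\text{for all }k\le\frac{\sqrt m}{17k_0\sqrt{k_0+2}}.$$

Condition (2) holds for all these $k$. ■

The two comparisons in Contribution 3 follow from Section A. Theorem 2(2) with $p=1$ approximates the least coherence, and hence the best bound in (1), within $O(\sqrt{\ln n})$. For $n\ge2m$ and $m\ge9$, inequality (17) shows that (2) fails at $k=\lfloor2\sqrt m\rfloor$, and therefore at all larger $k$.
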